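# Social Influence Spectrum from Few Samples: The Optimal Stopping Threshold and a Conditional Limit for Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

The Influence Spectrum problem asks for a $(1-1/e-\epsilon)$-approximate seed set for every budget in a range $[a,b]$. The LISA algorithm of Nguyen, Ghosh, Mayo and Dinh draws reverse influence samples until its first $a$ seeds cover $\Lambda$ of them. On $n$ nodes, with failure probability $1/n$, it uses $\Lambda=O(L_b/\epsilon^2)$, where $L_k=k\ln(en/k)$.

We show that $\Lambda=O(L_a/\epsilon^2+L_b/\epsilon)$ suffices. We also show that LISA fails below a constant multiple of this value, in both the Linear Threshold and Independent Cascade models, whenever $\epsilon\le 1/100$ and $1/\epsilon\le b\le\epsilon^Cn$ for an absolute constant $C$.

We then consider all polynomial-time algorithms that see an Independent Cascade network only through such samples. Under a random CSP hypothesis over large constant alphabets, none improves the classical sample bound $nL_k/(\epsilon^2 OPT_k)$ by more than an absolute constant in the worst case. The hard instances have $n/k$ large but bounded in terms of $\epsilon$. Exhaustive search needs only $O(nL_k/OPT_k)$ samples, so under the hypothesis the whole factor $\epsilon^{-2}$ is the price of efficient computation.

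Additional Key Words and Phrases: Influence Spectrum, Reverse Influence Sampling, Lower Bounds

## 1. INTRODUCTION

In Influence Maximization (InfMax), one chooses $k$ seed nodes of a network so that a random cascade started from them reaches as many nodes as possible in expectation. A planner often has to compare several budgets before committing to one. For this purpose, [Nguyen et al. 2017] study the Influence Spectrum (InfSpec), which requires a good seed set for every $k\in[a,b]$.

Their algorithm LISA samples random hyperedges and orders the nodes greedily by coverage. Its stopping rule has an unusual feature: it measures the coverage of the *smallest* seed set, but compares it with a threshold computed for the *largest* one. Its time and memory bounds are proportional to this threshold.

The case for the optimality of such rules rests on the number of samples needed to *estimate* the influence of a set within error $\epsilon$ [Dagum et al. 2000]. However, an algorithm that may lose a $1/e$ fraction of the optimum need not estimate anything that accurately. It is therefore unclear how small the threshold can be, and whether a better selection procedure could use fewer samples.

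Write $L_k=k\ln(en/k)$ and
$$\Lambda^*=\frac{L_a}{\epsilon^2}+\frac{L_b}{\epsilon}.$$
We prove the following.

— **A smaller threshold (Theorem 3.2).** LISA succeeds with probability $1-1/n$ with threshold $O(\Lambda^*)$. The spectrum $[1,b]$ then takes expected time $O((m+n)(b/\epsilon+1/\epsilon^2)\log n)$ on a network with $m$ edges.

— **A matching example (Theorem 4.2).** Let $\epsilon\le1/100$ and $1/\epsilon\le b\le\epsilon^Cn$. For every $a\le b$, and in both diffusion models, LISA with threshold at most $c\Lambda^*$ fails on some network with probability at least $4/5$. The constants $c,C$ are absolute, and the result is unconditional.

— **A limit for all efficient sample-based algorithms (Theorem 5.5).** Assume that random CSPs with pairwise uniform predicates are hard to refute (Hypothesis 5.1). Then polynomial-time algorithms that see only hyperedges need $\Omega(nL_k/(\epsilon^2OPT_k))$ of them in the worst case. The hard instances are Independent Cascade networks with $n/k$ bounded in terms of $\epsilon$. In particular, no efficient post-processing of LISA's samples makes a smaller threshold work on all networks.

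**Related works.** The greedy approach to InfMax is due to [Kempe et al. 2003] and rests on [Nemhauser et al. 1978]. Reverse influence sampling was introduced in [Borgs et al. 2014]. The sample bound $O(nL_k/(\epsilon^2OPT_k))$ comes from [Tang et al. 2014], and [Tang et al. 2015; Nguyen et al. 2016] refine its constants and stopping rules.

Recently, [Seddighin 2026] and [Zhang 2026] removed the factor $k$ from the running time. Zhang's algorithm takes $O((m+n)\epsilon^{-3}\log n)$ expected time; it relies on the same sample bound and makes each sample cheaper. Our time bound is smaller than his when $b\ll\epsilon^{-2}$, while for large $b$ these algorithms are faster.

On the negative side, [Borgs et al. 2014] give a linear lower bound on graph queries, which does not address the dependence on $\epsilon$. The sample bounds of [Sadeh et al. 2020; Spaeh et al. 2026] count complete simulations instead of hyperedges. We know of no published lower bound that matches the sample bound of Tang et al. for all efficient algorithms.

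Several of our ingredients have precedents. That the greedy guarantees at different budgets interact is the theme of [Rubinstein and Zhao 2022], and greedy selection from a given initial set is analyzed in [Guo et al. 2020; Zhang 2026]. Deriving sample lower bounds for efficient algorithms from random CSPs goes back to [Daniely et al. 2013]. Our tests are a simple form of the partition systems of [Feige 1998], and Lemma 5.2 is a weak form of a theorem of [Austrin and Håstad 2011].

Section 2 sets up the model, and Section 3 proves the upper bound. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1. Problem Definition

A network is a directed graph on the nodes $1,\dots,n$ with $m$ weighted edges. In the Independent Cascade (IC) model, each edge is *live* independently, with probability equal to its weight. In the Linear Threshold (LT) model, the weights entering a node sum to at most one. Each node independently makes at most one incoming edge live, with these weights as probabilities.

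The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. A *hyperedge* is the set of nodes that reach a uniformly random *root* along freshly sampled live edges. It meets $S$ with probability $\mathbb I(S)/n$.

**Table I: Notation**

| Notation | Description |
|---|---|
| $a,b$ | Smallest and largest budget |
| $OPT_k$, $O_k$ | Maximum influence of $k$ nodes, and a set attaining it |
| $\mu_k$ | $OPT_k/n$ |
| $\deg(S)$ | Number of sampled hyperedges that meet $S$ |
| $S_k$ | First $k$ nodes chosen by greedy |
| $L_k$ | $k\ln(en/k)$ |

*Definition 2.1 (InfSpec).* A set of at most $k$ nodes is *good for $k$* if its influence is at least $(1-1/e-\epsilon)OPT_k$. InfSpec asks for a good set for every $k\in[a,b]$.

We have $\mu_k\ge k/n$, and submodularity gives $\mu_a\ge(a/b)\mu_b$. For real $k\in[1,n]$, the quantity $L_k$ increases and $L_k/k$ decreases. Also $\binom nk\le e^{L_k}$ and $L_k\ge\ln(en)$.

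If $X$ is binomial with mean at most $\nu$, the Bernstein and Chernoff bounds give, for $x>0$,
$$\Pr[X>\mathbb EX+\sqrt{2\nu x}+x]\le e^{-x},\qquad \Pr[X<\mathbb EX-\sqrt{2\nu x}]\le e^{-x}.\tag{1}$$

### 2.2. LISA with a Free Threshold

> **ALGORITHM 1: LISA($\Lambda$)**, for a positive integer $\Lambda$
>
> For $T=\Lambda,2\Lambda,4\Lambda,\dots$:
> 1. Take the first $T$ hyperedges of an independent stream.
> 2. Choose $b$ nodes greedily by marginal gain in $\deg$, breaking ties by smallest index.
> 3. If $\deg(S_a)\ge\Lambda$ or $T\ge\Lambda n/a$, return $S_a,\dots,S_b$.

This is the algorithm of [Nguyen et al. 2017], up to constant factors in the first sample size and in the cap on $T$. For $b\le n/2$ and failure probability $\delta$, their threshold is $\Theta((L_b+\ln(1/\delta))/\epsilon^2)$.

**LEMMA 2.2.** *Give each hyperedge a nonnegative cost with mean $\kappa$, charged in every round that uses it. The expected total charge of LISA($\Lambda$) is at most $80\kappa\Lambda/\mu_a$. In particular, it draws at most $80\Lambda/\mu_a$ hyperedges in expectation.*

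PROOF. Let $T_0$ be the first number of the form $2^i\Lambda$ with $T_0\mu_a\ge16\Lambda$. Then $T_0\le32\Lambda/\mu_a$. The rounds of size at most $T_0$ cost at most $2\kappa T_0$ in expectation.

Greedy ensures $\deg(S_a)\ge\deg(O_a)/2$. Hence the round of size $2^{j+1}T_0$ takes place only if fewer than $2\Lambda$ of the first $2^jT_0$ hyperedges meet $O_a$. Condition on any one hyperedge. The count among the others has mean at least $15\cdot2^j\Lambda$, so this event has conditional probability at most $\exp(-15\cdot2^j/8)$. The expected total is therefore at most
$$\kappa T_0\Big(2+\sum_{j\ge0}2^{j+1}e^{-15\cdot2^j/8}\Big)\le2.5\,\kappa T_0.\qquad\square$$

Both lower bounds use networks on which LISA stops early.

*Definition 2.3.* A network is *admissible for $k$* if $n\ge k/\epsilon$, $\mu_1\ge\epsilon/4$ and $\mu_k\ge1/4$.

**LEMMA 2.4.** *On a network admissible for $b$, LISA($\Lambda$) draws at most $960\,(\Lambda/\Lambda^*)\,L_b/\epsilon^2$ hyperedges in expectation.*

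PROOF. Put $a'=\max\{a,\epsilon b\}$. Then $\mu_a\ge\max\{\mu_1,(a/b)\mu_b\}\ge a'/(4b)\ge\epsilon/4$. Moreover,
$$L_a\le L_{a'}\le a'\big(\ln(en/b)+\ln(1/\epsilon)\big)\le2(a'/b)L_b.$$
Thus $\Lambda^*/\mu_a\le(8+4)L_b/\epsilon^2$, and Lemma 2.2 applies. □

## 3. A SMALLER STOPPING THRESHOLD

**Roadmap.** Fix a budget $k$ and consider the final round. If $O_k$ covers many hyperedges, the sampling error is small and the usual analysis applies. Otherwise, the $\Lambda$ hyperedges covered by the first $a$ seeds put greedy ahead of its worst-case schedule. We show that this lead pays for the larger sampling error.

**LEMMA 3.1.** *Let $a\le k$ and $0\le y\le\deg(O_k)$. Then*
$$\deg(S_k)\ge(1-1/e)y+\max\{0,\ \deg(S_a)/e-ay/k\}.$$

PROOF. Write $d_j=\deg(S_j)$. Some node of $O_k$ has marginal gain at least $(y-d_j)/k$, so $y-d_{j+1}\le(1-1/k)(y-d_j)$. Iterating from $j=0$ gives $d_k\ge(1-1/e)y$.

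If $d_a\le y$, iterating from $j=a$ gives
$$y-d_k\le e^{-1+a/k}(y-d_a)\le(1/e+a/k)(y-d_a)\le(y-d_a)/e+ay/k.$$
If $d_a>y$, then $d_k\ge d_a\ge(1-1/e)y+d_a/e$. □

**THEOREM 3.2 (UPPER BOUND).** *Let $\epsilon,\delta\in(0,1)$ and $\Lambda\ge132\Lambda^*+88\epsilon^{-2}\ln(1/\delta)$. In both LT and IC, with probability at least $1-\delta$, LISA($\Lambda$) returns a good set for every $k\in[a,b]$. Its expected running time is $O((m+n)\Lambda)$.*

PROOF. Put $x_k=3L_k+\ln(1/\delta)$. Then $x_k$ increases, $x_k/k$ decreases, and
$$\Lambda\ge44\,(x_a/\epsilon^2+x_b/\epsilon).\tag{2}$$

Fix a sample size $T$ in the schedule and a budget $k$, and let $\nu=T\mu_k$. Apply (1) with $x=x_k$, using the upper tail for every $k$-set and the lower tail for $O_k$. The probability of some violation is at most $2e^{L_k-x_k}\le\delta/n^2$. There are at most $n^2$ pairs $(T,k)$, so with probability at least $1-\delta$ there is no violation at all. Assume this, and let $T$ be the final size.

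Apply Lemma 3.1 with $y=\max\{0,\nu-\sqrt{2\nu x_k}\}$. Together with the upper tail bound for $S_k$, it gives
$$\frac Tn\,\mathbb I(S_k)\ge(1-1/e)\nu-\big(3\sqrt{\nu x_k}+x_k\big)+\max\{0,\ \deg(S_a)/e-a\nu/k\}.\tag{3}$$

*Case $\nu\ge16x_k/\epsilon^2$.* Here $3\sqrt{\nu x_k}+x_k\le\epsilon\nu$, so $S_k$ is good.

*Case $\nu<16x_k/\epsilon^2$.* The cap has not been reached, because $T\ge\Lambda n/a$ would give $\nu\ge\Lambda k/a\ge44x_k/\epsilon^2$. Hence $\deg(S_a)\ge\Lambda$. We also have
$$3\sqrt{\nu x_k}+x_k\le13x_b/\epsilon,\qquad a\nu/k\le16x_a/\epsilon^2.$$
By (2), the last term of (3) is at least the error term. So $S_k$ is good.

For the running time, let a hyperedge cost the sum of $1+\mathrm{indeg}(v)$ over its nodes $v$. Each node belongs to a hyperedge with probability at most $\mu_1$, so the mean cost is at most $(m+n)\mu_a$. A round takes time linear in $n$ plus the cost of its hyperedges. There are $O(\log n)=O(\Lambda)$ rounds, and Lemma 2.2 finishes the proof. □

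The theorem concerns the seed sets. Accurate estimates of their influences should be computed from fresh hyperedges, for example by the EIVA procedure of [Nguyen et al. 2017].

## 4. A MATCHING LOWER BOUND FOR LISA

**Roadmap.** We hide an optimal solution among many *decoys* of slightly smaller influence. With few samples, some decoy always looks at least as good as every optimal node. A separate *hub* makes the network admissible, so that LISA stops while this is still true.

### 4.1. Two Facts about Decoys

In this section and the next, $\epsilon\le1/100$, $r\ge1/\epsilon-1$ is an integer, and
$$\rho=30\epsilon,\qquad p=(1-\rho)/r.$$

First, decoys cover too little. We have
$$(1-p)^{r+1}\ge\exp\Big(-\frac{(r+1)p}{1-p}\Big)\ge\exp\Big(-(1-\rho)\frac{r+1}{r-1}\Big)\ge e^{-1+27\epsilon},$$
and therefore
$$1-(1-p)^{r+1}\le1-1/e-9\epsilon.\tag{4}$$

Second, decoys are hard to recognize. Let $\ell$ be the likelihood ratio of $j$ independent Bernoulli$(1/r)$ bits against $j$ independent Bernoulli$(p)$ bits. Under the latter distribution,
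$$\mathbb E_p[\ell^2]=(1+\chi)^j,\qquad\text{where }\chi=\frac{(1/r-p)^2}{p(1-p)}\le\frac{2\rho^2}{r}.\tag{5}$$

### 4.2. The Network

Assume $1/\epsilon\le b\le\epsilon^Cn$ for a large absolute constant $C$. Set
$$B=\lfloor\epsilon b\rfloor,\qquad r=\lfloor b/B\rfloor,\qquad M=\big\lfloor\sqrt{n/(2b)}\big\rfloor,\qquad\Phi=BrM^2.$$
Then $1/\epsilon-1\le r\le2/\epsilon$, $Br\le b<B(r+1)$, $M\ge\epsilon^{-C/2}/2$, and $n/4\le\Phi\le n/2$.

A *star* is a center with an edge of weight one to each of its leaves. The network has $B$ disjoint blocks. Each block consists of $r$ stars of $M^2$ nodes each, together with decoys $v_1,\dots,v_M$ joined as follows.

— In IC, every decoy has an edge of weight $p$ to every center of its block.

— In LT, $v_j$ has an edge of weight $p(1-p)^{j-1}$ to every center of its block. It also has an edge of weight $p(1-p)^{j-i-1}$ to $v_i$ for each $i<j$.

In LT, the reverse walk from a center moves through the decoys by geometric jumps. So in both models, a hyperedge rooted in one of these stars contains its center and contains each decoy of the block independently with probability $p$.

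Add a separate hub star with $\lceil\epsilon\Phi\rceil$ nodes, and add isolated nodes to reach $n$. Give the decoys the smallest indices. Seeding the $Br$ centers shows that $OPT_b\ge\Phi$, so the network is admissible for $b$.

### 4.3. Analysis

Let $t=\lfloor r\ln M/(8\rho^2)\rfloor$. The hyperedges of a block are those rooted in it. Call a block *misleading* if both of the following hold.

1. At most $t$ of the first $\lfloor tB/6\rfloor$ hyperedges belong to it.
2. For every $s\le t$, greedy restricted to the block and its first $s$ hyperedges begins with $r^2$ decoys.

**LEMMA 4.1.** *Each block is misleading with probability at least $1-\epsilon/10$.*

PROOF. The count in condition 1 has mean at most $t/6$, so that condition fails with probability at most $2^{-t}\le1/M$.

The probability that one of the block's first $t$ hyperedges is rooted at a decoy is at most $t/M$. Condition on this not happening. The hyperedges are then independent. In each, the center is uniform among the $r$ centers and independent of the decoys.

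For $j\le t$, let $h(j)$ be the largest integer with $\Pr[\mathrm{Bin}(j,1/r)\ge h(j)]\ge M^{-1/8}$. By Cauchy–Schwarz and (5),
$$\Pr[\mathrm{Bin}(j,p)\ge h(j)]\ge M^{-1/4}(1+\chi)^{-t}\ge M^{-1/2}.$$

*Some decoy has a large gain.* Fix $s\le t$ and a set $D$ of fewer than $r^2$ decoys. Let $U$ consist of those among the first $s$ hyperedges that miss $D$. Given $U$, the decoys outside $D$ have independent $\mathrm{Bin}(|U|,p)$ gains, and there are at least $M/2$ of them. The probability that none reaches $h(|U|)$ is at most $e^{-\sqrt M/2}$. There are at most $(t+1)M^{r^2}$ pairs $(s,D)$.

*No center has a larger gain.* For each $s\le t$, consider the greedy run that may choose only decoys. Its uncovered sets $U$ are independent of which centers the hyperedges contain. So at a given step, a given center has gain above $h(|U|)$ with probability less than $M^{-1/8}$. There are $(t+1)r^3$ choices of $s$, of one of the first $r^2$ steps, and of a center.

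Suppose that none of these failures occurs. A leaf never gains more than its center, and ties favor decoys. By induction, greedy on the whole block agrees with the decoy-only run for $r^2$ steps.

The total failure probability is at most
$$(t+1)\big(M^{-1}+M^{r^2}e^{-\sqrt M/2}+r^3M^{-1/8}\big).$$
Since $t\le\epsilon^{-3}\ln M$, $r\le2/\epsilon$ and $M\ge\epsilon^{-C/2}/2$, this is at most $\epsilon/10$ when $C$ is large enough. □

**THEOREM 4.2 (LOWER BOUND FOR LISA).** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/100$, $1/\epsilon\le b\le\epsilon^Cn$ and $1\le a\le b$. In each of LT and IC there is an $n$-node network on which, for every $\Lambda\le c\Lambda^*$, the set $S_b$ returned by LISA($\Lambda$) fails to be good with probability at least $4/5$.*

PROOF. We have $\ln(en/b)\le3\ln M$ and $Br\ge b/2$, so $tB/6=\Omega(L_b/\epsilon^2)$. By Lemma 2.4 and Markov's inequality, for small $c$ the algorithm stops with $T\le tB/6$ with probability at least $0.9$. By Lemma 4.1 and Markov's inequality, with probability at least $0.9$ all but at most $\epsilon B$ blocks are misleading. Assume both events.

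Gains within a block depend only on earlier choices in that block. Thus the nodes of $S_b$ in a block form a prefix of the block's own greedy run. At most $b/r^2\le2\epsilon B$ blocks receive more than $r^2$ seeds. Apart from at most $3\epsilon B$ blocks, therefore, every block receives only decoys.

A block with $s$ decoy seeds has each star node influenced with probability $1-(1-p)^s$. This function is concave and increasing, and $b/B<r+1$. So the stars of these blocks contribute at most $\Phi(1-(1-p)^{r+1})$ in total.

The stars of the exceptional blocks contribute at most $3\epsilon\Phi$. The hub star, the decoys and the isolated seeds contribute at most $\lceil\epsilon\Phi\rceil+BM+b\le2\epsilon\Phi$. By (4),
$$\mathbb I(S_b)\le(1-1/e-4\epsilon)\Phi<(1-1/e-\epsilon)OPT_b.\qquad\square$$

## 5. EXTENSION TO ALL EFFICIENT SAMPLE-BASED ALGORITHMS

A *sample-based algorithm* receives $n$ and $k$, may request independent hyperedges, and outputs at most $k$ nodes. It has no other access to the network.

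Information theory alone cannot force such an algorithm to use more samples as $\epsilon$ decreases. To see this, let $x=L_k+\ln8$, draw $T\ge100x/\mu_k$ hyperedges, and find a $k$-set of maximum degree by exhaustive search. By (1), with probability at least $3/4$ its influence is at least
$$\big(1-2\sqrt{2/100}-1/100\big)OPT_k>(1-1/e)OPT_k.$$
On admissible networks this takes $O(L_k)$ hyperedges for every $\epsilon$. We show that, under the hypothesis below, polynomial time requires $\Omega(L_k/\epsilon^2)$.

### 5.1. The Hypothesis

Let $P\subseteq\mathbb Z_r^K$ be a predicate. A *$P$-constraint* on $N$ variables consists of a *scope*, which is an ordered $K$-tuple of distinct variables, and a *shift* $\sigma\in\mathbb Z_r^K$. An assignment satisfies the constraint if its values on the scope, plus $\sigma$, form a word of $P$. In a *random instance*, all scopes and shifts are independent and uniform.

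Call $P$ *pairwise uniform* if it supports a distribution whose marginal on every two coordinates is uniform.

**HYPOTHESIS 5.1.** *Fix $r$, a pairwise uniform predicate $P$ over $\mathbb Z_r$, and $\eta>0$. For every sufficiently large integer constant $\Delta$, no randomized polynomial-time algorithm does both of the following on instances with $\Delta N$ constraints, for all large $N$:*

1. *It accepts with probability at least $2/3$ whenever some assignment satisfies at least a $1-\eta$ fraction of the constraints.*
2. *It accepts a random instance with probability at most $1/10$.*

This is a version of the pairwise uniform case of the hypothesis of [Barak et al. 2013], which extends that of [Feige 2002]. Barak et al. state it for Boolean predicates and also discuss larger alphabets. We need alphabet size about $1/\epsilon$, and we need hardness against randomized algorithms. As evidence, sum-of-squares refutations of such instances require degree $\Omega(N)$ over every fixed alphabet [Kothari et al. 2017].

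**Roadmap.** We turn each constraint into a group of nodes. A few *heavy* nodes encode its satisfying assignments, and the rest are decoys. A nearly satisfiable instance gives a nearly perfect cover, so a successful algorithm must find many heavy nodes. In a random instance, we arrange that heavy nodes differ from decoys *only* in their bias. With few samples, no algorithm can then find them.

A single fixed predicate would leave recognizable patterns among the heavy nodes. We therefore use a fresh random predicate for each group, which the next lemma permits.

**LEMMA 5.2.** *Fix $r$. A collection of $s\ge A^5/2$ independent uniform words of $\mathbb Z_r^A$ forms a pairwise uniform predicate with probability tending to one as $A\to\infty$, uniformly in $s$.*

PROOF. Take a real orthonormal basis of functions on $\mathbb Z_r$, under the uniform measure, that contains the constant $1$. Its tensor products involving at most two coordinates form an orthonormal basis $\varphi_0=1,\dots,\varphi_{d-1}$ for the span of all functions of two coordinates. Here $d\le(Ar)^2$ and $|\varphi_i|\le r$.

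Let $\Gamma=\frac1s\sum_z\varphi(z)\varphi(z)^\top$, where the sum is over the sampled words. By Hoeffding's inequality, every entry of $\Gamma-I$ is at most $1/(4rd)$ in absolute value, except with probability $2d^2\exp(-s/(32r^6d^2))=o(1)$.

In that event, let $e_0$ be the unit vector of index zero and put $y=\Gamma^{-1}e_0$. The Neumann series gives $\|y-e_0\|_1\le1/(3r)$. So the weights $w(z)=\langle y,\varphi(z)\rangle/s$ are positive, and $\sum_zw(z)\varphi(z)=\Gamma y=e_0$. They form a probability distribution with uniform pairwise marginals. □

### 5.2. The Reduction

Fix a rational $\epsilon\le1/100$, and put $r=\lceil1/\epsilon\rceil$ and $\eta=\epsilon/(3(r+1))$. Let $A$ be an integer that is sufficiently large in terms of $\epsilon$. Set
$$M=A^{20},\qquad\pi=M^{-3/4}.$$

Let $\mathcal P$ be the finite family of all pairwise uniform subsets of $\mathbb Z_r^A$. Define $P^*=\prod_{Q\in\mathcal P}Q$, with the factors on disjoint coordinates. Then $P^*$ is pairwise uniform and depends only on $\epsilon$ and $A$. A $P^*$-constraint is the conjunction of one $Q$-constraint for each $Q\in\mathcal P$.

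Given an instance with $k=\Delta N\ge N$ constraints of type $P^*$, build an IC network as follows.

**Groups.** Each constraint $u$ receives a group of $M$ nodes. Each node is independently *heavy* with probability $\pi$, and is a decoy otherwise. Each heavy node $v$ draws an independent uniform word $z_v\in\mathbb Z_r^A$. Let $Q_u$ be the set of words drawn in group $u$.

If $Q_u\in\mathcal P$, keep the $Q_u$-factor of constraint $u$. Otherwise keep its first factor. This gives the group a scope of $A$ variables and a shift $\sigma_u$. A heavy node $v$ *proposes* the values $z_v-\sigma_u$ for these variables.

**Tests.** A *slot* is a position in the scope of a group. For each variable, split its slots into $r$-tuples by a fixed rule that depends only on the scopes, discarding fewer than $r$ slots. Each tuple is a *test*, and its slots are numbered by $\mathbb Z_r$.

The slots of a test lie in distinct groups, and each group takes part in at most $A$ tests. The number $Z$ of tests lies between $kA/r-N$ and $kA/r$. For $A\ge r(r+1)$, this gives
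$$kA\le(r+1)Z.\tag{6}$$

Suppose that slot $i$ of a test lies in group $u$. A heavy node of $u$ *covers* the test if it proposes the value $i$ in that slot. Each decoy of $u$ covers the test independently with probability $p$. All these choices are made once, when the network is built.

**Edges.** Each test receives $M$ follower nodes. A node that covers the test has an edge of weight one to each of its followers. Put $\Phi=MZ$, and add a separate hub star with $\lceil\epsilon\Phi\rceil$ nodes. Number the nodes without regard to which are heavy.

For large $A$, (6) gives $kM+1\le\epsilon\Phi$. Consequently
$$k/\epsilon\le n\le2\Phi,\qquad\mu_1\ge\epsilon/2,\qquad L_k\le2k\ln M.\tag{7}$$

### 5.3. Analysis

Below, $o(1)$ refers to $N\to\infty$.

**LEMMA 5.3 (COMPLETENESS).** *If some assignment satisfies at least a $1-\eta$ fraction of the constraints, then with probability $1-o(1)$ we have $OPT_k\ge(1-\epsilon)\Phi$, and the network is admissible for $k$.*

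PROOF. The number of heavy nodes in a group is binomial with mean $A^5$. By Lemma 5.2, $\Pr[Q_u\notin\mathcal P]\le\eta$ for large $A$. These events are independent across groups. So with probability $1-o(1)$, all but at most $3\eta k$ groups have both a satisfied constraint and $Q_u\in\mathcal P$.

In each such group, some heavy node proposes exactly the values of the assignment. Seed one such node per group. Consider a test all of whose groups are seeded. If its variable has value $i$, then the seed at slot $i$ covers it.

By (6), at most $3\eta kA\le\epsilon Z$ tests remain uncovered. Admissibility follows from (7). □

**LEMMA 5.4 (SOUNDNESS).** *Suppose the instance is random, and let $T=\lfloor k\ln M/(16\rho^2)\rfloor$. Let $S$ be the output of any sample-based algorithm that reads at most $T$ hyperedges, whatever its running time. With probability at least $0.95-o(1)$,*
$$\mathbb I(S)\le(1-1/e-4\epsilon)\Phi.$$

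PROOF. In a random constraint, every factor has a uniform scope and shift. The kept scopes and shifts are therefore independent of which nodes are heavy and of their words. Condition on the kept scopes, which fix the tests and the numbering of the nodes.

The proposals are independent and uniform, and each slot lies in at most one test. Hence, given which nodes are heavy, the bits recording whether a node covers a test of its group are all independent. They are Bernoulli$(1/r)$ for heavy nodes and Bernoulli$(p)$ for decoys.

Draw $T$ roots in advance, and call a test *seen* if one of its followers is a root. Let the *view* consist of the algorithm's coins, the roots, and all bits of the seen tests. The view determines $S$. We bound three contributions to the number of tests covered by $S$.

*Seen tests.* There are at most $T$ of them. By (6) and $\ln M=20\ln A$, we have $T\le\epsilon Z$ for large $A$.

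*Tests covered by heavy seeds.* Let $t_u$ be the number of seen tests that involve group $u$. For a node $v$ of this group, let $\ell_v$ be the likelihood ratio of its $t_u$ seen bits, heavy against decoy. By independence across nodes and Bayes' rule,
$$q_v:=\Pr[v\text{ is heavy}\mid\text{view}]=\frac{\pi\ell_v}{\pi\ell_v+1-\pi}.$$
Given the roots, the seen bits of $v$ have density $\pi\ell_v+1-\pi$ relative to the decoy distribution. Thus (5) gives
$$\mathbb E[q_v^2\mid\text{roots}]=\mathbb E_p\Big[\frac{\pi^2\ell_v^2}{\pi\ell_v+1-\pi}\Big]\le2\pi^2(1+\chi)^{t_u}.$$

A root is a follower of a test involving $u$ with probability at most $A/Z\le(r+1)/k$. The roots are independent, so
$$\mathbb E\big[(1+\chi)^{t_u}\big]\le\exp\big(\chi T(r+1)/k\big)\le\exp(4\rho^2T/k)\le M^{1/4}.$$
Summing over the $kM$ group nodes gives $\mathbb E\sum_vq_v^2\le2kM^{-1/4}$.

Let $H$ be the number of heavy nodes in $S$, and set $q_v=0$ outside the groups. By Cauchy–Schwarz and Jensen's inequality,
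$$\mathbb EH=\mathbb E\sum_{v\in S}q_v\le\Big(k\,\mathbb E\sum_vq_v^2\Big)^{1/2}\le\sqrt2\,kM^{-1/8}.$$
For large $A$, Markov's inequality gives $H\le\epsilon k/(r+1)$ with probability at least $0.95$. In that event, heavy seeds cover at most $AH\le\epsilon Z$ tests.

*Unseen tests covered by decoy seeds.* Condition on the view and on which nodes are heavy. For a test $\omega$, let $s_\omega$ be the number of decoys of $S$ in its groups. By (6), $\sum_\omega s_\omega\le kA\le(r+1)Z$.

Each unseen test $\omega$ is covered by these decoys with probability $1-(1-p)^{s_\omega}$, independently of the other tests. By concavity and (4), the expected number covered is at most $(1-1/e-9\epsilon)Z$. By Hoeffding's inequality, the actual number exceeds this by more than $\epsilon Z$ with probability $o(1)$.

Altogether, with probability at least $0.95-o(1)$, the set $S$ covers at most $(1-1/e-6\epsilon)Z$ tests. The seeds themselves and the hub star add at most $k+\lceil\epsilon\Phi\rceil\le2\epsilon\Phi$ to its influence. □

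**THEOREM 5.5 (LOWER BOUND FOR EFFICIENT ALGORITHMS).** *Assume Hypothesis 5.1, and fix a rational $0<\epsilon\le1/100$. There is no randomized polynomial-time sample-based algorithm that, for every $k$ and every IC network admissible for $k$, returns a good set with probability at least $3/4$ and reads at most*
$$10^{-6}\,L_k/\epsilon^2$$
*hyperedges in expectation. This holds even for bipartite networks with all weights equal to one and with $n/k$ bounded in terms of $\epsilon$.*

PROOF. Suppose that such an algorithm exists. Given an instance with $k=\Delta N$ constraints of type $P^*$, build the network of Section 5.2 and run the algorithm on hyperedges sampled from it. Reject if it requests more than $T$ hyperedges, with $T$ as in Lemma 5.4, or exceeds its time bound. Otherwise compute $\mathbb I(S)$ exactly, and accept if
$$\mathbb I(S)\ge(1-1/e-2\epsilon)\Phi.$$
This takes polynomial time, since $r$, $A$ and $M$ are constants.

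Suppose that a $1-\eta$ fraction of the constraints can be satisfied. With probability $1-o(1)$, the conclusions of Lemma 5.3 hold. A good set then has influence at least $(1-1/e-\epsilon)(1-\epsilon)\Phi$, which meets the acceptance condition. By (7) and Markov's inequality, the algorithm requests more than $T$ hyperedges with probability at most
$$\frac{2\cdot10^{-6}\,k\ln M/\epsilon^2}{k\ln M/(16\rho^2)}<0.03.$$
So we accept with probability at least $0.72-o(1)$.

By Lemma 5.4, we accept a random instance with probability at most $0.05+o(1)$. The argument works for every integer $\Delta\ge1$, which contradicts Hypothesis 5.1. □

Admissible networks have $n/OPT_k\le4$. Under the hypothesis, the bound $nL_k/(\epsilon^2OPT_k)$ is therefore optimal up to a factor that does not depend on $\epsilon$. The theorem also applies to any sample-based InfSpec algorithm whose range contains $k$.

**COROLLARY 5.6.** *Assume Hypothesis 5.1, and fix a rational $0<\epsilon\le1/100$. Let $a\in[1,b]$ and $\Lambda\le10^{-9}\Lambda^*$ be positive integers computable in polynomial time from $n$ and $b$, for all large $b$. No polynomial-time procedure, given only $n$, $b$ and the hyperedges drawn by LISA($\Lambda$), returns a good set for $b$ with probability at least $3/4$ on every IC network and for all large $b$.*

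PROOF. The cap on $T$ makes LISA($\Lambda$) run in worst-case polynomial time. Followed by the procedure, it is a polynomial-time sample-based algorithm. By Lemma 2.4, it reads at most $10^{-6}L_b/\epsilon^2$ hyperedges in expectation on admissible networks. This contradicts Theorem 5.5, whose proof uses only large budgets. □

## 6. CONCLUSION

In the parameter range of Theorem 4.2, the right stopping threshold for LISA is $\Theta(L_a/\epsilon^2+L_b/\epsilon)$ in both LT and IC. For wide ranges of budgets, this saves a factor of order $1/\epsilon$. Under Hypothesis 5.1, replacing greedy by another efficient sample-based procedure gives no further worst-case saving in IC, although exhaustive search needs no dependence on $\epsilon$.

Two questions remain. Theorem 5.5 does not cover LT, whose hyperedges are walks and may be easier to exploit. Its instances also have $n/k$ bounded in terms of $\epsilon$. Obtaining the full factor $\log n$ for $k=n^{1-\Omega(1)}$ by this reduction would require a hypothesis about predicates of growing arity.
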